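# Iterated Safe Policy Improvement Matches Online Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Safe policy improvement turns one batch of data into a policy that is reliably no worse than the baseline. Its purpose is to be repeated, but it has been unclear whether a short sequence of safe updates can achieve what unrestricted online learning achieves. We show that it can, in any class of environments, and using the baseline only as a black box.

Let $L$ be the logarithm of the size of the class, or of a cover of it. We convert any online algorithm with regret $\sqrt{dT}$ into one that deploys $O(L\log^2T)$ policies, each at least as good as all its predecessors. The regret of the new algorithm is $\widetilde O(L\sqrt{dT}+L^2d/g)$, where $g>0$ is any one improvement certified over the baseline. Without such a certificate, the same holds with a tolerance $g$ that does not accumulate across updates. Other regret rates are converted as well. No assumption on coverage, resets or structure is needed, and safety holds even if the class is misspecified.

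Lower bounds show that the number of updates is optimal up to logarithms, and that a slowdown of order $L/g$ can be unavoidable.

## 1 Introduction

A Reinforcement Learning (RL) system that serves patients or customers faces two constraints absent from simulation. Its policy can be replaced only occasionally, and no replacement may degrade the service. The initial policy, or *baseline*, is often a human operator who can be asked to act but whose decision rule is unavailable.

Batch RL studies a single replacement. Thomas et al. [25] certify it by importance sampling, Petrik et al. [19] by robust optimization, and Laroche et al. [15] by copying the baseline where data is scarce (SPIBB). Simão, Laroche and Tachet des Combes [24] replace the baseline in SPIBB with an estimate, and name the multi-batch and online settings as future work (see also [14]). Repeating these guarantees does not solve those settings. The approximation errors add up, and nothing drives the learner to try what the baseline never does.

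Kakade and Langford [12] initiated the study of online methods that improve at every update, continued in [20, 23]. These methods make local steps. Their guarantees of global optimality require an initial or restart distribution that already covers an optimal policy [1, 12].

Conservative exploration does reach the optimum, but protects a fixed threshold, either cumulatively [6, 27, 29] or in each episode [16]. Its performance may rise and then fall back to that threshold.

Finally, near-optimal learning with few updates is known for finite MDPs [3, 31], linear MDPs [26] and classes satisfying eluder-type conditions [13, 28]. Each analysis uses the structure of its class, and none makes the updates safe.

We therefore ask *whether everything that can be learned online can also be learned through a few updates, none of which is harmful*. We make three contributions:

1. For every environment class, $O(L)$ batches can replace an arbitrary online algorithm, with $\widetilde O(L)$ times as many episodes (Section 3).
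2. Every no-regret algorithm can be made monotone, with $\widetilde O(L)$ batches and a slowdown of $\widetilde O(L^2)$ at high accuracy. A computationally efficient variant applies to algorithms that already use few batches (Section 4).
3. Up to logarithms, $L$ batches and a slowdown of $L/g$ can be necessary (Section 5).

To our knowledge, the second result is the first to combine exact monotonicity with $\sqrt T$ regret without a coverage assumption, even in finite MDPs.

## 2 Background

This section fixes the model and the safety criterion.

### 2.1 Preliminaries

An environment $M$ assigns to each policy $\pi\in\Pi$ a distribution over trajectories $\tau$. We write $P_M^\pi(\tau)$ for its density with respect to a measure that does not depend on $M$, and assume that all maps are measurable. Each trajectory has an observed return $R(\tau)\in[0,1]$. This covers episodic MDPs and POMDPs, with discrete or continuous states and actions.

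The true environment is $M^*$. We write $P_*^\pi=P_{M^*}^\pi$, let $\rho(\pi)$ be the expected return in $M^*$, and put $\rho^*=\sup_{\pi\in\Pi}\rho(\pi)$.

In episode $t\le T$, where $T\ge3$, the learner deploys a *mixture* $\mu_t$. One component policy is drawn at the start of the episode, and the learner sees this component and the trajectory. The value $\rho(\mu_t)$ is the average value of the components. A mixture is $\varepsilon$-optimal if its value is at least $\rho^*-\varepsilon$. The regret is $\sum_t(\rho^*-\rho(\mu_t))$. A *batch* is a run of episodes with the same mixture.

The learner has a class $\mathcal M$ of environments and a finite *cover* $\mathcal M_0$. This means that for each $M\in\mathcal M$, some environment $M_0\in\mathcal M_0$ satisfies
$$P_{M_0}^\pi(\tau)\ge e^{-1/T}P_M^\pi(\tau)\qquad\text{for all }\pi,\tau. \tag{1}$$
A finite class covers itself. For a confidence level $1-\delta$, we set
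$$L=\log\frac{|\mathcal M_0|\,T}{\delta}.$$
The notation $\widetilde O$ hides polynomial factors in $\log(T/\delta)$.

We use the squared Hellinger distance $h(P,Q)=1-\int\sqrt{PQ}$. Its square root is a metric, and the total variation distance is at most $\sqrt{2h}$.

### 2.2 Monotone Policy Improvement

The baseline $\pi_b$ may be used as a component of a mixture. It need not belong to $\Pi$, and we never evaluate or estimate its action probabilities.

Put $\mu_0=\pi_b$. An algorithm is *$(\zeta,\delta)$-monotone*, for $\zeta\ge0$, if
$$\mathbb P\big(\rho(\mu_t)\ge\rho(\mu_{t'})-\zeta\ \text{ for all }0\le t'<t\le T\big)\ge1-\delta.$$
This imposes the criterion of [15, 24] on all pairs of deployed policies at once. We call the case $\zeta=0$ *exact*.

We assume that the learner knows a *margin* $g>0$ and can run a policy $\pi_+$ such that
$$\rho(\pi_+)\ge\rho(\pi_b)+g-\zeta. \tag{2}$$

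For $\zeta>0$ this assumes nothing: take $\pi_+=\pi_b$ and $g=\zeta$.

For $\zeta=0$ it asks for one certified improvement, however small. Any batch method that gives a lower confidence bound on the value of its output can supply it, when that bound exceeds an upper confidence bound computed from the logged returns. The failure probability of the certificate is then added to $\delta$.

Some such condition is needed in the exact case. Suppose that the baseline always plays an action worth $1/2$, and the only other action is worth either $0$ or $1$. An exactly monotone algorithm can then leave the baseline with probability at most $\delta$.

## 3 From Online to Multi-Batch Learning

We run the online algorithm against a simulator, and use one real batch to check the simulator on the policies that the algorithm requests. Either the simulation was faithful, or a constant fraction of the candidate environments loses weight.

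For noiseless query learning, this is the halving argument of Hegedűs [7] and Hellerstein et al. [8]. Running an algorithm against a reference environment also underlies the decision-estimation coefficient [5]. An averaged simulator would not give a constant fraction, because a few outliers can account for all of its error. We use instead the metric median of Nemirovsky and Yudin [18] (see also [9]), with tempered likelihood weights [30].

Let $\nu$ be a distribution on $\mathcal M_0$. For each $\pi$ separately, consider the closed $\sqrt h$-balls centered at the laws $P_M^\pi$, $M\in\mathcal M_0$. Take a smallest one with $\nu$-mass greater than $1/2$, and let $\bar P^\pi$ be its center. The *median environment* answers a request for $\pi$ with an independent sample from $\bar P^\pi$. It need not belong to $\mathcal M$. We write $\bar{\mathbb P}$ and $\bar{\mathbb E}$ for probability and expectation in it.

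We begin with three auxiliary lemmas.

**Lemma 1.** *For each $\pi$, the environments $M$ with $h(P_M^\pi,P_*^\pi)\ge h(\bar P^\pi,P_*^\pi)/9$ have $\nu$-mass at least $1/2$.*

*Proof.* Let $r$ be the $\sqrt h$-distance from $\bar P^\pi$ to $P_*^\pi$. Suppose that the laws at distance less than $r/3$ from $P_*^\pi$ have mass greater than $1/2$. A ball of radius less than $2r/3$ around any one of them contains them all, so the ball chosen for $\bar P^\pi$ has radius less than $2r/3$. It has mass greater than $1/2$, and so contains one of these laws. The triangle inequality gives $r<2r/3+r/3$, a contradiction. ∎

Let $\alpha$ be an online algorithm that requests policies $\pi_1,\dots,\pi_\sigma\in\Pi$ and stops at a time $\sigma\le n$. Its *discrepancy* is
$$D=\frac1n\,\bar{\mathbb E}\sum_{t\le\sigma}h(\bar P^{\pi_t},P_*^{\pi_t}).$$
The next lemma is a crude form of the subadditivity of the Hellinger distance [10].

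**Lemma 2.** *If $nD\le10^{-5}$, every event $E$ about the run of $\alpha$ satisfies $\bar{\mathbb P}(E)\ge\mathbb P_{M^*}(E)-0.06$.*

*Proof.* Write $h_t=h(\bar P^{\pi_t},P_*^{\pi_t})$. Consider first a deterministic algorithm with $\sum_th_t\le\eta\le1$ on every run. The affinity $\int\sqrt{PQ}$ between its two transcript laws is at least $1-\eta$. Indeed, by induction on the number of requests, it is at least
$$(1-h_1)(1-\eta+h_1)\ge1-\eta.$$
The total variation distance is therefore at most $\sqrt{2\eta}$. This extends to randomized algorithms by conditioning on their coins.

Now cut $\alpha$ just before the request that would bring $\sum_t h_t$ above $\eta=10^{-3}$. By Markov's inequality, $\bar{\mathbb P}(\text{cut})\le0.01$. The event "$E$ or cut" is determined by the cut run, so
$$\mathbb P_{M^*}(E)\le\mathbb P_{M^*}(E\text{ or cut})\le\bar{\mathbb P}(E)+0.01+\sqrt{0.002}.\qquad∎$$

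We maintain weights $w$ on $\mathcal M_0$, initially equal to $1$. A *round* has three steps.

1. Form the median environment for $\nu\propto w$.
2. Define the *proposal* $p$ as the following mixture. Simulate $\alpha$ in the median environment, draw $t$ uniformly from $\{1,\dots,n\}$, and play $\pi_t$. If $t>\sigma$, play a default policy.
3. Choose a number $m$, possibly after collecting other data. Collect $m$ fresh real episodes of $p$, each with its own simulation. For every non-default episode $(\pi,\tau)$, multiply each $w(M)$ by $\sqrt{P_M^\pi(\tau)}$.

If all weights vanish, we reset them. Almost surely this does not happen when $M^*\in\mathcal M$. A round is *informative* if $mD\ge36$. The learner cannot tell which rounds are informative.

**Lemma 3.** *Let $M^*\in\mathcal M$ and $K=\lceil5L\rceil+8$. The probability that the first $K$ rounds are all informative and finish within $T$ episodes is at most $\delta/(3T)$.*

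*Proof.* Consider one round. In expectations over $\pi\sim p$, let the default policy contribute zero. Then $D=\mathbb E_{\pi\sim p}h(\bar P^\pi,P_*^\pi)$. Define
$$X(M)=\mathbb E_{\pi\sim p}\Big[h(\bar P^\pi,P_*^\pi)\,\mathbf 1\big\{h(P_M^\pi,P_*^\pi)\ge h(\bar P^\pi,P_*^\pi)/9\big\}\Big].$$
We have $0\le X\le D$, and Lemma 1 gives $\mathbb E_\nu X\ge D/2$. Hence $X\ge D/4$ on a set of $\nu$-mass at least $1/3$. On that set,
$$D_M:=\mathbb E_{\pi\sim p}h(P_M^\pi,P_*^\pi)\ge D/36.$$

Let $\Phi=\sum_{M\in\mathcal M_0}\prod\sqrt{P_M^\pi(\tau)/P_*^\pi(\tau)}$, where the product is over the episodes used in updates so far. In conditional expectation, step 3 multiplies $\Phi$ by $\mathbb E_\nu(1-D_M)^m$. This factor is at most $1$. In an informative round it is at most $\frac23+\frac1{3e}\le\frac45$.

Thus $\Phi\cdot(5/4)^{\#\{\text{informative rounds}\}}$ is a nonnegative supermartingale starting at $|\mathcal M_0|$. By (1), $\Phi\ge e^{-1/2}$ during the first $T$ episodes. On the event in the statement, the supermartingale therefore reaches $e^{-1/2}(5/4)^K\ge3e^L$. Markov's inequality finishes the proof. ∎

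### 3.1 Algorithm and analysis

**Theorem 1 (Few batches suffice).** *Suppose that, in every $M\in\mathcal M$, an online algorithm $\alpha$ returns an $\varepsilon$-optimal policy with probability at least $2/3$ after $n$ episodes. Then some algorithm returns a $2\varepsilon$-optimal policy with probability at least $1-\delta$, using $O(L)$ batches and $O(Ln)+\widetilde O(L/\varepsilon^2)$ episodes, provided that this number is at most $T$.*

*Proof.* Perform $K$ rounds with $m=4\cdot10^6n$, each as one batch. In each round, also simulate $\alpha$ independently $\lceil\log_2(3/\delta)\rceil$ times, and keep the outputs as candidates.

By Lemma 3, some round is not informative, except with probability $\delta/3$. In the first such round $nD\le10^{-5}$. By Lemma 2, each candidate of that round is $\varepsilon$-optimal with probability at least $1/2$. So one of them is, except with probability $\delta/3$.

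In a last batch, deploy the uniform mixture of all candidates for $\widetilde O(L/\varepsilon^2)$ episodes. By the Chernoff and Hoeffding bounds, this estimates all their values within $\varepsilon/2$, except with probability $\delta/3$. Return the candidate with the best estimate. ∎

## 4 Monotone Deployment

A proposal may be very bad, so it must be diluted with a trusted policy, as in conservative exploration [16]. Dilution limits a loss but does not remove it. To remove it, we withdraw the baseline gradually, and let each reduction of its share pay for the risk of the next experiment.

We assume that $\mathcal M$ is learnable online in the following sense. For each $\varepsilon\in(0,1]$, an algorithm $\alpha_\varepsilon$ runs for a fixed number $n$ of episodes, with $\varepsilon^{-2}\le n\le N(\varepsilon)$. Its expected regret is at most $\varepsilon n$ in every $M\in\mathcal M$. We choose the bound $N$ so that $\varepsilon N(\varepsilon)$ is nonincreasing in $\varepsilon$. For example, regret $\sqrt{dn}$ with $d\ge1$ gives $N(\varepsilon)=2d/\varepsilon^2$.

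Let $\pi_a$ be a policy, called the *anchor*, and let $v\le\rho(\pi_a)$. The *stopped algorithm* runs $\alpha_\varepsilon$ until the first time $\sigma$ at which $\sum_{t\le\sigma}(v-R(\tau_t))>100\varepsilon n$, or until $\sigma=n$. Let $p$ be its proposal with default policy $\pi_a$, and let $D$ be its discrepancy.

**Lemma 4.** *(a) We always have $\rho(p)\ge v-101\varepsilon-\sqrt{2D}$.*

*(b) If $M^*\in\mathcal M$, $v\le\rho^*$ and $nD\le10^{-5}$, then $\rho^*-\rho(p)\le0.1(\rho^*-v)+102\varepsilon$.*

*Proof.* Let $Z=\frac1n\sum_{t\le\sigma}(R(\tau_t)-v)$. The stopping rule gives $Z\ge-100\varepsilon-1/n\ge-101\varepsilon$.

The mean returns under $\bar P^\pi$ and $P_*^\pi$ differ by at most $\sqrt{2h(\bar P^\pi,P_*^\pi)}$. Since $\rho(\pi_a)\ge v$, optional stopping and Jensen's inequality give
$$\rho(p)-v\ \ge\ \frac1n\bar{\mathbb E}\sum_{t\le\sigma}(\rho(\pi_t)-v)\ \ge\ \bar{\mathbb E}Z-\sqrt{2D}. \tag{3}$$
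This proves (a).

For (b), run $\alpha_\varepsilon$ in $M^*$. Its regret exceeds $50\varepsilon n$ with probability at most $0.02$. By Kolmogorov's maximal inequality, the martingale $\sum_t(\rho(\pi_t)-R(\tau_t))$ ever exceeds $50\varepsilon n$ with probability at most $(n/4)/(50\varepsilon n)^2\le10^{-4}$.

Outside these two events, every partial sum of $\rho^*-R(\tau_t)$ is at most $100\varepsilon n$. Then $\sigma=n$ and $Z\ge\rho^*-v-100\varepsilon$. By Lemma 2, the last inequality holds with probability at least $0.9$ in the median environment. Hence $\bar{\mathbb E}Z\ge0.9(\rho^*-v)-101\varepsilon$. Insert this in (3) and use $\sqrt{2D}\le\varepsilon$. ∎

Part (a) says that a bad proposal has a large discrepancy. Few of its episodes are then enough to make the round informative.

### 4.1 Algorithm and analysis

Take $K$ from Lemma 3, and set
$$\lambda=\lceil\log(9T/\delta)\rceil,\qquad J=\lceil\log_2T\rceil+1,\qquad I=(K+2)J^2.$$
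The algorithm keeps an anchor $\pi_a$, initially $\pi_+$, and a factor $\kappa$, initially $1$. It runs phases $j=0,\dots,J-1$ and halts after $T$ episodes. Phase $j$ uses $\theta=4\cdot2^{-j}$, the algorithm $\alpha_{\theta/4000}$ with its length $n$, and
$$s=\frac{\min\{g,\theta/4\}}{2(I+1)},\qquad m_\Delta=\left\lceil\frac{4\cdot10^6\,\lambda n\theta^2}{\Delta^2}\right\rceil.$$
All real episodes are collected by the first of two subroutines.

**Trial$(p,\Delta)$**, for a *level* $\Delta\ge\theta$. If this is the $i$-th trial since the start of the algorithm, deploy
$$\mu^{(i)}=u\,\pi_b+y\,p+(1-u-y)\,\pi_a,\qquad u=\kappa\Big(1-\frac i{I+1}\Big),\qquad y=\frac s\Delta.$$
Stop when the component $p$ has been drawn $m_\Delta$ times. Return those episodes and their mean return $r$.

**Probe$(p)$.** Start with $\Delta=4$. While $\Delta>\theta$, run Trial$(p,\Delta)$, stop if $|r-v|>3\Delta/8$, and otherwise halve $\Delta$. Return the final $\Delta$.

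Each phase has four steps.

1. Run Trial$(\pi_a,\theta)$ and set $v=r-\theta/1000$.
2. Run Probe$(\pi_b)$. If it stops at $\Delta>\theta$ with $r<v$, set $\kappa\leftarrow\min\{\kappa,\theta/\Delta\}$.
3. Reset the weights to $1$ and perform $K$ rounds with the stopped algorithm. In each round, compute $\Delta=\text{Probe}(p)$, run one further Trial$(p,\Delta)$, and use that last trial for the weight update.
4. Among the rounds with $\Delta=\theta$, if there are any, select the one whose last trial has the largest mean $r$. If $r\ge v+\theta/100$, its proposal becomes the anchor.

Phase $j$ has at most $(K+1)(j+1)$ trials, so there are at most $I$ trials in total. The mixtures are valid because $y\le1/(I+1)\le1-u$. The last phase alone would need more than $T$ episodes, so the algorithm never runs out of phases.

**Theorem 2 (Monotone learning in any class).** *Assume (2). The algorithm uses $O(L\log^2T)$ batches and has the following properties.*

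*(a) It is $(\zeta,\delta)$-monotone, whether or not $M^*\in\mathcal M$.*

*(b) Suppose that $M^*\in\mathcal M$ and $\rho(\pi_b),\rho(\pi_+)\le\rho^*$. With probability at least $1-\delta$, for all $\varepsilon\in(0,1]$, every mixture deployed after the first*
$$\widetilde O\Big(L^2\,N(\varepsilon/12000)\,(1+\varepsilon/g)\Big)$$
*episodes is $\varepsilon$-optimal.*

*Proof.* At most $T$ trials begin within $T$ episodes. The same is true of waits for the next draw of the component $p$. By Hoeffding's inequality and the tail of the geometric distribution, both of the following hold, except with probability $3Te^{-\lambda}\le\delta/3$:

- every trial satisfies $|r-\rho(p)|\le\Delta/1000$;
- every wait lasts at most $\lceil\lambda/y\rceil$ episodes.

We work on this event.

*Step 1: the tests are accurate.* In each phase, $\rho(\pi_a)-\theta/500\le v\le\rho(\pi_a)$. So in a probe at level $\Delta$, the statistic $r-v$ is within $\Delta/8$ of $\rho(p)-\rho(\pi_a)$. If the probe continues, then $|\rho(p)-\rho(\pi_a)|\le\Delta/2$. By induction on the levels, every trial satisfies
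$$|\rho(p)-\rho(\pi_a)|\le\Delta. \tag{4}$$
If a probe returns $\Delta>\theta$, then
$$|\rho(p)-\rho(\pi_a)|\ge\Delta/4, \tag{5}$$
and the difference $\rho(p)-\rho(\pi_a)$ has the sign of $r-v$.

A new anchor has value at least $v+\theta/100-\theta/1000>\rho(\pi_a)$. Thus the value of the anchor never decreases.

*Step 2: monotonicity.* Index all quantities by the trial number. Let $G_i=\rho(\pi_a)-\rho(\pi_b)+\zeta$ at trial $i$. This sequence is nondecreasing, and is at least $g$ by (2). We claim that
$$\kappa_iG_i\ge\min\{g,\theta_i/4\}=2(I+1)s_i. \tag{6}$$
This is clear if $\kappa_i=1$. Otherwise $\kappa_i=\theta'/\Delta'$ for an earlier probe of the baseline, with $\theta'\ge\theta_i$. Applying (5) to that probe gives $G_i\ge\Delta'/4$, and (6) follows.

Let $e_i=y_i(\rho(p)-\rho(\pi_a))$. By (4), $|e_i|\le s_i$. The value of the deployed mixture is
$$\rho(\mu^{(i)})=V_i+u_i\zeta,\qquad V_i:=\rho(\pi_b)-\zeta+(1-u_i)G_i+e_i.$$
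The same formula describes $\mu^{(0)}=\pi_b$ if we set $u_0=\kappa_0=1$, $e_0=0$, $G_0=G_1$ and $s_0=s_1$.

Both $\kappa_i$ and $s_i$ are nonincreasing. In particular $u_i-u_{i+1}\ge\kappa_i/(I+1)$, so (6) gives
$$V_{i+1}-V_i\ \ge\ (u_i-u_{i+1})G_i-s_i-s_{i+1}\ \ge\ 0.$$
Since $V_i\le\rho(\mu^{(i)})\le V_i+\zeta$, this proves (a).

*Step 3: each phase halves the error.* Now make the assumptions of (b). All anchors and proposals then have value at most $\rho^*$. By Lemma 3 and $J\le T$, every completed phase has a round that is not informative, except with total probability $\delta/3$.

We show by induction that each phase starts with
$$\rho^*-\rho(\pi_a)\le\theta/4. \tag{7}$$
This is trivial for $\theta=4$.

Assume (7). If a probe returns $\Delta>\theta$, then $\Delta\ge2\theta$. No probed policy exceeds the anchor by more than $\theta/4$, so (5) becomes
$$\rho(p)\le\rho(\pi_a)-\Delta/4. \tag{8}$$

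Consider a round with $\Delta>\theta$. Lemma 4(a) gives $\rho(p)\ge\rho(\pi_a)-0.03\,\theta-\sqrt{2D}$. Together with (8), this yields $D\ge\Delta^2/50$. Hence $m_\Delta D\ge36$, and the round is informative.

A round that is not informative therefore has $\Delta=\theta$ and $m_\theta D<36$, which implies $nD\le10^{-5}$. By Lemma 4(b), its proposal satisfies
$$\rho^*-\rho(p)\le0.1\Big(\frac\theta4+\frac\theta{500}\Big)+\frac{102\,\theta}{4000}\le\frac\theta{16}.$$
So the mean selected at the end of the phase satisfies $r\ge\rho^*-\theta/16-\theta/1000$. Whether or not the anchor is replaced, its value afterwards is at least $r-\theta/100\ge\rho^*-\theta/8$. This is (7) for the next phase.

*Step 4: accuracy and duration.* Suppose that the probe of the baseline returns $\Delta$. Afterwards $\kappa\le\theta/\Delta$. This is trivial if $\Delta=\theta$, and otherwise (8) shows that $r<v$, so the update of $\kappa$ is made. By (4) and (7),
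$$\kappa(\rho^*-\rho(\pi_b))\le\frac\theta\Delta\Big(\Delta+\frac\theta4\Big)\le\frac54\theta.$$
Apply this to the preceding phase, whose parameter is $2\theta$. Every mixture in a phase with parameter $\theta$ satisfies
$$\rho^*-\rho(\mu^{(i)})=(1-u_i)(\rho^*-\rho(\pi_a))+u_i(\rho^*-\rho(\pi_b))-e_i\le\frac\theta4+\frac52\theta+s\le3\theta.$$
In the first phase the bound $3\theta$ is trivial.

A trial lasts at most $m_\Delta\lceil\lambda\Delta/s\rceil=O(\lambda^2n\theta/s)$ episodes. A phase therefore lasts at most
$$\widetilde O\Big(\frac{L^2\,n\theta}{\min\{g,\theta\}}\Big)$$
episodes. Only phases with $\theta>\varepsilon/3$ can deploy a mixture that is not $\varepsilon$-optimal. In these phases, $n\theta=O(\varepsilon N(\varepsilon/12000))$ and $1/\min\{g,\theta\}\le3/\varepsilon+1/g$. Summing over at most $J$ phases proves (b). ∎

**Corollary 1.** *If $\mathcal M$ admits expected regret $\sqrt{dn}$ online, with $d\ge1$, then on the event of Theorem 2(b) the regret is $\widetilde O(L\sqrt{dT}+L^2d/g)$.*

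*Proof.* At most $\widetilde O\big(L^2d\,(\varepsilon^{-2}+(\varepsilon g)^{-1})\big)$ episodes have suboptimality above $\varepsilon$. Integrate over $\varepsilon\in[\varepsilon_0,1]$, add $\varepsilon_0T$, and take $\varepsilon_0=\min\{1,L\sqrt{d/T}\}$. ∎

If the online algorithm already uses few batches, neither the simulation nor the cover is needed.

**Theorem 3 (An efficient reduction).** *Suppose that, at each accuracy $\varepsilon$ used above, $\alpha_\varepsilon$ uses at most $K$ batches and has regret at most $\varepsilon n$ with probability at least $1-\delta/(3T)$. Then a variant of the algorithm satisfies Theorem 2 with $O(K\log^2T)$ batches, and with the bound in (b) replaced by*
$$\widetilde O\Big(K\big(N(\varepsilon/12000)+K/\varepsilon^2\big)(1+\varepsilon/g)\Big).$$
*Apart from running $\alpha_\varepsilon$, the variant only samples from mixtures and compares averages.*

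*Proof.* Use this $K$ in the definition of $I$, and take $m_\Delta=\lceil4\cdot10^6\lambda/\Delta^2\rceil$. Replace the third step of each phase by a real run of $\alpha_{\theta/4000}$. For each batch that it requests, probe the policy of that batch. Then supply the requested episodes by one trial at the returned level.

At the end of the run, form the uniform mixture $p$ of its $n$ policies. Probe it and run one more trial. This is the only candidate for the next anchor.

Steps 1 and 2 of the proof of Theorem 2 are unchanged. Except with total probability $\delta/3$, the candidate is $\theta/4000$-optimal in every phase. By (8) its probe returns $\theta$, and (7) is preserved as before. The bound $3\theta$ in Step 4 follows.

By (8), every returned level is at most $\theta+4(\rho^*-\rho(p))$, where $p$ is the probed policy. Summed over the $n$ requested episodes, the levels total $O(n\theta)$. Supplying those episodes thus takes $O(\lambda n\theta/s)$ real episodes. The other trials take $\widetilde O(K/(\theta s))$. Summing over the phases as in Step 4 gives the bound. ∎

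### 4.2 Discussion of Theorems 2 and 3

**Safety needs no model.** Simão et al. [24] identify reliable estimates of model uncertainty as the main obstacle for SPIBB. Theorem 2(a) uses only averages of observed returns. A wrong class or a faulty online algorithm can stall progress, but cannot break monotonicity. The baseline may even act on information that is absent from the trajectories.

**The margin affects only an additive term.** In Corollary 1, $g$ does not multiply $\sqrt T$. One certified improvement is enough to reach the global optimum with no decrease, even if the optimum uses actions that the baseline never takes.

**Scope.** Suppose that $n$ episodes suffice to find a policy with expected suboptimality $\varepsilon/2$. Playing that policy afterwards gives average regret at most $\varepsilon$ over $\lceil2n/\varepsilon\rceil$ episodes or more. Hence every polynomially learnable class with polynomial $L$ is polynomially learnable by monotone updates.

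Covers are small for the usual finite models. A distribution on $k$ points, scaled by $1-k/Q$, is dominated by a distribution whose entries are multiples of $1/Q$. For MDPs with $S$ states, $A$ actions and horizon $H$, whose return is a function of the states and actions, taking $Q=2S(H+1)T$ gives (1) with $\log|\mathcal M_0|=O(S^2A\log(SHT))$. The same rounding works for finite POMDPs. Theorem 2 therefore applies, for instance, to the algorithms for finite MDPs in [2] and for weakly revealing POMDPs in [17].

**Efficient instances.** For finite MDPs with time-dependent transitions, Zhang et al. [31] give a polynomial-time algorithm with $O(H+\log\log n)$ batches. With returns scaled to $[0,1]$, the leading term of its regret is $\widetilde O(\sqrt{SAHn})$, the minimax rate. Theorem 3 makes it monotone with leading term $\widetilde O(H\sqrt{SAT})$, a loss of $\sqrt H$. For linear MDPs [11], Theorem 3 applies to the rarely switching algorithm of [26] and again gives $\sqrt T$ regret.

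**Monotone learning elsewhere.** Bousquet et al. [4] make the learning curve of any classification algorithm monotone. In that setting a new hypothesis can be tested on held-out data at no risk. Here, testing a policy requires deploying it, and the next section shows that this has a price.

## 5 Lower Bounds

Both bounds use a pointer-chasing problem, in which each experiment reveals the next one.

**Theorem 4.** *Let $K\ge2$, $0<g\le1/2$ and $T\ge K^2/g$. There is a finite class with $\log|\mathcal M|=O(K\log T)$ in which (2) holds with $\zeta=0$, and in which an online algorithm has total regret at most $K$, such that the following hold.*

*(a) For every algorithm that uses at most $K$ batches, there is an environment in which, with probability at least $3/4$, all deployed mixtures have suboptimality at least $1/4$.*

*(b) For every algorithm that is $(0,0.01)$-monotone throughout the class, there is an environment in which, with probability at least $3/4$, the first $\lfloor K^2/(3300g)\rfloor$ episodes have suboptimality at least $1/4$.*

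*Proof.* Let $B=\lceil100TK/g\rceil$. An episode consists of one action, which is a string of length at most $K$ over $\{1,\dots,B\}$. The baseline is a separate action with return $1/2-g$.

For a secret string $x$ of length $K$, let $z_k$ be its prefix of length $k$. The environment $M_x$ behaves as follows:

- for $k<K$, playing $z_k$ returns $1/2$ and reveals $x_{k+1}$;
- playing $x$ returns $1$;
- any other string returns $0$ and reveals nothing.

For $1\le k<K$, the environment $M_{x,k}$ is identical, except that $z_k$ returns $0$. The class consists of all these environments, so $|\mathcal M|=KB^K$. We take $\pi_+$ to be the empty string. Playing $z_0,z_1,\dots$ finds $x$ in $K$ episodes.

*Guessing does not help.* Draw $x$ uniformly and run the learner in $M_x$. Let $k_t$ be the number of symbols revealed when $\mu_t$ was chosen. Let $b_t$ be the weight that $\mu_t$ puts on prefixes of $x$ longer than $k_t$.

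Consider a masked run in which all strings longer than $k_t$ are answered as incorrect. In that run the unrevealed symbols remain uniform, so $\mathbb Eb_t\le1/B$. The two runs agree until one of these longer prefixes is drawn. Therefore, except with probability $T/B+TK/(gB)\le0.02$, no such prefix is drawn and $b_t\le g/K$ for all $t\le T$.

On this event, whenever $k_t<K$,
$$\rho(\mu_t)\le\frac12+\frac g{2K}\le\frac34. \tag{9}$$

*Part (a).* Each batch reveals at most one symbol. So $k_t<K$ throughout, and (9) applies.

*Part (b).* Treat each episode as a batch, and call the episodes with $k_t=k$ *stage $k$*. Run the learner with the same coins in each $M_{x,k}$. On the event above, its mixtures there coincide with those in $M_x$ until the end of stage $k$. Their values are lower by half the weight of $z_k$.

Put $\ell=\lfloor K/(825g)\rfloor$. Call an index $1\le k<K$

- *violated* if the run in $M_{x,k}$ is not monotone;
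- *lucky* if $z_k$ is drawn during the first $\ell$ episodes of stage $k$, while its weight is at most $33g/K$;
- *costly* if the weight of $z_k$ exceeds $33g/K$ at some time in stage $k$.

Each index is violated with probability at most $0.01$, and lucky with probability at most $33g\ell/K\le0.04$. By Markov's inequality, at most $(K-1)/4$ indices are violated or lucky, except with probability $0.2$. With probability at least $0.77$, this holds together with the event above and with monotonicity in $M_x$.

Suppose that $k$ is costly and not violated. At the end of stage $k-1$, the weight of $z_k$ is at most $g/K$. Monotonicity in $M_{x,k}$ then forces the value in $M_x$ to rise by at least $16g/K$ during stage $k$. That value starts at $1/2-g$, so by (9) it rises by at most $2g$ before stage $K$. There are therefore at most $K/8\le(K-1)/4$ such indices.

At least $(K-1)/2\ge K/4$ indices remain. For each of them, the stage needs at least $\ell+1>K/(825g)$ episodes to finish. So stage $K$ is not reached within $K^2/(3300g)$ episodes, and (9) applies to all of them.

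In both parts, averaging over $x$ gives a fixed environment with the stated property. ∎

At constant accuracy and confidence, this class has $N=O(K)$ and $L=O(K\log T)$. Part (a) shows that the number of batches in Theorems 1 and 2 is optimal up to logarithms, as a function of $L$. Part (b) shows that exact monotonicity can slow learning by a factor $\widetilde\Omega(L/g)$.

Every online algorithm with $N$ episodes uses at most $N$ batches. At constant accuracy, Theorem 3 therefore makes it monotone with $\widetilde O(N^2/g)$ episodes. By part (b), this quadratic bound is tight up to logarithms.

## 6 Conclusion

A learner restricted to a few safe updates, with only black-box access to the baseline, can match any online learner up to a polynomial in the logarithmic size of the environment class and an additive cost for the margin. The worst-case number of updates is $\widetilde\Theta(L)$. Without a bound on the class size, the worst-case cost of exact monotonicity at constant accuracy is $\widetilde\Theta(N^2/g)$ episodes.

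Three limitations remain. The slowdown in terms of $L$ is determined only to lie between $L$ and $L^2$. The median environment is computed by enumerating the cover, so only the reduction of Theorem 3 is computationally efficient. Finally, as in one-batch safe policy improvement, the guarantee concerns the expected return of each deployed mixture, and does not protect individual episodes or states.

## References

[1] A. Agarwal, S. Kakade, J. Lee, G. Mahajan. On the theory of policy gradient methods: optimality, approximation, and distribution shift. *JMLR*, 2021.

[2] M. G. Azar, I. Osband, R. Munos. Minimax regret bounds for reinforcement learning. *ICML*, 2017.

[3] Y. Bai, T. Xie, N. Jiang, Y.-X. Wang. Provably efficient Q-learning with low switching cost. *NeurIPS*, 2019.

[4] O. Bousquet, A. Daniely, H. Kaplan, Y. Mansour, S. Moran, U. Stemmer. Monotone learning. *COLT*, 2022.

[5] D. Foster, S. Kakade, J. Qian, A. Rakhlin. The statistical complexity of interactive decision making. arXiv:2112.13487, 2021.

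[6] E. Garcelon, M. Ghavamzadeh, A. Lazaric, M. Pirotta. Conservative exploration in reinforcement learning. *AISTATS*, 2020.

[7] T. Hegedűs. Generalized teaching dimensions and the query complexity of learning. *COLT*, 1995.

[8] L. Hellerstein, K. Pillaipakkamnatt, V. Raghavan, D. Wilkins. How many queries are needed to learn? *Journal of the ACM*, 1996.

[9] D. Hsu, S. Sabato. Loss minimization and parameter estimation with heavy tails. *JMLR*, 2016.

[10] T. S. Jayram. Hellinger strikes back: a note on the multi-party information complexity of AND. *RANDOM*, 2009.

[11] C. Jin, Z. Yang, Z. Wang, M. Jordan. Provably efficient reinforcement learning with linear function approximation. *COLT*, 2020.

[12] S. Kakade, J. Langford. Approximately optimal approximate reinforcement learning. *ICML*, 2002.

[13] D. Kong, R. Salakhutdinov, R. Wang, L. Yang. Online sub-sampling for reinforcement learning with general function approximation. arXiv preprint, 2021.

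[14] R. Laroche, R. Tachet des Combes. Multi-batch reinforcement learning. *RLDM*, 2019.

[15] R. Laroche, P. Trichelair, R. Tachet des Combes. Safe policy improvement with baseline bootstrapping. *ICML*, 2019.

[16] D. Li, R. Huang, C. Shen, J. Yang. Near-optimal conservative exploration in reinforcement learning under episode-wise constraints. *ICML*, 2023.

[17] Q. Liu, A. Chung, C. Szepesvári, C. Jin. When is partially observable reinforcement learning not scary? *COLT*, 2022.

[18] A. Nemirovsky, D. Yudin. *Problem Complexity and Method Efficiency in Optimization*. Wiley, 1983.

[19] M. Petrik, M. Ghavamzadeh, Y. Chow. Safe policy improvement by minimizing robust baseline regret. *NeurIPS*, 2016.

[20] M. Pirotta, M. Restelli, A. Pecorino, D. Calandriello. Safe policy iteration. *ICML*, 2013.

[23] J. Schulman, S. Levine, P. Abbeel, M. Jordan, P. Moritz. Trust region policy optimization. *ICML*, 2015.

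[24] T. D. Simão, R. Laroche, R. Tachet des Combes. Safe policy improvement with an estimated baseline policy. *AAMAS*, 2020.

[25] P. Thomas, G. Theocharous, M. Ghavamzadeh. High confidence policy improvement. *ICML*, 2015.

[26] T. Wang, D. Zhou, Q. Gu. Provably efficient reinforcement learning with linear function approximation under adaptivity constraints. *NeurIPS*, 2021.

[27] Y. Wu, R. Shariff, T. Lattimore, C. Szepesvári. Conservative bandits. *ICML*, 2016.

[28] N. Xiong, Z. Wang, Z. Yang. A general framework for sequential decision-making under adaptivity constraints. *ICML*, 2024.

[29] Y. Yang et al. A reduction-based framework for conservative bandits and reinforcement learning. *ICLR*, 2022.

[30] T. Zhang. From ε-entropy to KL-entropy: analysis of minimum information complexity density estimation. *Annals of Statistics*, 2006.

[31] Z. Zhang, Y. Jiang, Y. Zhou, X. Ji. Near-optimal regret bounds for multi-batch reinforcement learning. *NeurIPS*, 2022.
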